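# Optimal estimation of a noisy subordinated Brownian motion under endogenous microstructure noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation of a Lévy process, such as a subordinated Brownian motion, is studied when its observations on $[0,T]$ carry a stationary noise that may depend arbitrarily on its own past and on the past of the process. If the noise has $2k-2$ bounded moments, the minimax rate for the $k$-th cumulant is shown to be exactly $T^{-1/2^k}$. The optimal rates for the volatility and kurtosis parameters are therefore $T^{-1/4}$ and $T^{-1/16}$. They are attained by an explicit recursive estimator working on several time scales. They cannot be improved even if the noise is arbitrarily small, the path is observed continuously, and the model is known to be Variance Gamma. The intensity of large jumps admits no polynomial rate. Finally, under noises with $p$ finite moments, the data are shown to identify the cumulants of order at most $p+2$, and nothing else.

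## 1 Introduction

In this paper, we determine how accurately a subordinated Brownian motion (SBM) can be estimated from noisy observations when the dynamics of the noise are unknown. The two main parameters of an SBM are its volatility $\sigma$ and a kurtosis parameter $\kappa$. Figueroa-López and Lee (2017) estimate both by adapting the two-scales method of Zhang, Mykland and Aït-Sahalia (2005), with the noise-free rate $T^{-1/2}$ as their benchmark. Their bias formulas allow for a stationary noise independent of the SBM, while their variance formulas require white noise. They pose the general problem of finding methods that remain valid for broad classes of noise.

Independence is a serious restriction. Rounding, stale quotes and gradual price adjustment all produce errors that are driven by the efficient price, and Hansen and Lunde (2006) document such dependence in stock data. These mechanisms do share one property: the current error does not foresee future moves of the efficient price. Apart from stationarity and moments, this will be our only assumption on the noise.

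There is a large literature on dependent and endogenous noise; see, for instance, Barndorff-Nielsen et al. (2008), Aït-Sahalia, Mykland and Zhang (2011), Jacod, Li and Zheng (2017), Li and Linton (2022), and Andersen et al. (2022). These works restrict the memory or the form of the noise, and they target the variance of the price or the moments of the noise. For the law of the price increments, Vetter (2014) estimates the Lévy measure under independent errors, and Chen, Linton and Yi (2017) obtain identification in extended Roll models. Under a general stationary error, it is classical that the variance of a random walk is identified (Beveridge and Nelson, 1981; Hasbrouck, 1993). For errors subject only to a pathwise bound, the law of a walk with exponential moments is identified if the errors are $o(\log T)$ (Bártfai, 1966), but not if they are $O(\log T)$ (Komlós, Major and Tusnády, 1975). We know of no earlier minimax rates for higher cumulants under noise of unrestricted memory and form.

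We begin with identification. Two Lévy processes can produce the same observations, under noises with $p$ finite moments, if and only if their cumulants agree up to order $p+2$. In particular, $\kappa$ is identified exactly when $p\ge2$.

Our main result concerns rates. Over noises bounded in $L^p$, with $p\ge 2k-2$, the minimax rate for the $k$-th cumulant is
$$T^{-1/2^k},\tag{1.1}$$
with no logarithmic factor. Each additional order thus squares the horizon needed for a given accuracy, and the rate for $\kappa$ is $T^{-1/16}$. For $k=2$ our estimator is a familiar kernel estimator. For $k=4$ it nests three exponential filters, with memories $T^{1/8}$, $T^{1/4}$ and $T^{1/2}$. The lower bound is obtained by prescribing the conditional law of the efficient price given the data, and then building a noise that realizes it.

Section 2 describes the model, and Section 3 gives the identification theorem. Section 4 introduces the estimators and establishes their optimality. The longer proofs are collected in the Appendix.

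## 2 The model and the sampling scheme

The efficient log-price $X=\{X_t\}_{t\in\mathbb R}$ is a Lévy process with $X_0=0$. We write $\psi_X(u)=\log\mathbb E e^{iuX_1}$ for its exponent, $\nu$ for its Lévy measure, and $c_j=c_j(X)$ for the $j$-th cumulant of $X_1$. Our main example is the symmetric SBM
$$X_t=\sigma W(\tau_t),\qquad \mathbb E\tau_t=t,\qquad {\rm Var}(\tau_t)=\kappa t\qquad(t\ge0),\tag{2.1}$$
where $\sigma>0$, $W$ is a Brownian motion, and $\tau$ is an independent subordinator. In this case $c_2=\sigma^2$ and $c_4=3\sigma^4\kappa$. The Variance Gamma (VG) and Normal Inverse Gaussian (NIG) models have the respective exponents
$$-\frac1\kappa\log\Big(1+\frac{\kappa\sigma^2u^2}{2}\Big),\qquad \frac1\kappa\Big(1-\sqrt{1+\kappa\sigma^2u^2}\Big).\tag{2.2}$$

The observed log-price is $\widetilde X_t=X_t+\varepsilon_t$. We call the noise $\varepsilon$ *admissible* for $X$ if it satisfies two conditions.

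**(N1)** The law of $\{(X_{s+t}-X_s,\varepsilon_{s+t})\}_{t\in\mathbb R}$ does not depend on $s$.

**(N2)** For each $s$, the process $\{X_t-X_s\}_{t\ge s}$ is independent of $\mathcal F_s:=\sigma(X_t-X_s,\varepsilon_t:t\le s)$.

Every stationary noise independent of $X$ is admissible. So are rounding of the log-price to a uniformly placed grid, and the error $X_{t-d}-X_t$ caused by a delay $d>0$. Condition (N2) is the causality condition of optimal transport (Lassalle, 2018).

The level of the efficient price is unknown, so the data consist of returns on $[0,T]$. Our positive results use one fixed sampling step, which we take as the unit of time:
$$\Delta_t\widetilde X=\widetilde X_t-\widetilde X_{t-1},\qquad t=1,\dots,n,\qquad n=\lfloor T\rfloor .$$
Our negative results hold even if $\widetilde X_t-\widetilde X_0$ is observed for all $t\in[0,T]$. The conclusions therefore do not depend on the sampling frequency. Throughout, $\|\cdot\|_p$ is the $L^p$ norm and $\hat f(u)=\int e^{iux}f(x)dx$.

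## 3 Identifiable cumulants

The following result describes exactly which Lévy processes can be confused with one another.

**Theorem 3.1.** *Let $p>0$, and let $X$ and $Y$ be Lévy processes with positive variances and finite moments of all orders. The following are equivalent.*

1. *$c_j(X)=c_j(Y)$ for every integer $1\le j\le p+2$.*
2. *There is an admissible noise for $X$, with $\mathbb E|\varepsilon_0|^p<\infty$, such that $\{\widetilde X_t-\widetilde X_0\}_{t\in\mathbb R}$ has the law of $Y$.*
3. *There are admissible noises for $X$ and for $Y$, both with finite $p$-th moment, such that $\{\Delta_t\widetilde X\}_{t\ge1}$ and $\{\Delta_t\widetilde Y\}_{t\ge1}$ have the same law.*

For example, fix $p<2$. Every process in (2.2) is then, in law, a Brownian motion observed with an admissible noise in $L^p$. Conversely, such a noise can turn it into a Brownian motion. For $p\ge2$, in contrast, the law of the returns determines $\kappa$.

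## 4 Robust multi-scales estimators

### 4.1 Bias corrected estimators

Fix $k\ge1$. For trial values $\mathbf a=(a_1,\dots,a_k)$ of the cumulants, put $a(z)=\sum_{j=1}^ka_jz^j/j!$ and define polynomials $A_j$ by
$$\sum_{j\ge0}A_j(x;\mathbf a)z^j=e^{zx-a(z)}.$$
At the true cumulants, $A_0,\dots,A_k$ are the time-space harmonic polynomials of $X$ at time one (see Solé and Utzet, 2008). Set
$$h=n^{-1/2^k},\qquad \lambda_0=\lambda_k=0,\qquad \lambda_j=h^{2^j}\quad(0<j<k).$$
Starting from $U_0^{(0)}=1$ and $U_0^{(1)}=\dots=U_0^{(k)}=0$, compute $U_t^{(j)}=U_t^{(j)}(\mathbf a)$ by
$$U_t^{(j)}=\frac1{1+\lambda_j}\sum_{l=0}^jA_l(\Delta_t\widetilde X;\mathbf a)\,U_{t-1}^{(j-l)},\qquad 0\le j\le k,\quad 1\le t\le n.\tag{4.1}$$
The estimators are defined successively for $k=1,2,\dots$, each with its own run of (4.1):
$$\hat c_k:=\frac{k!}{n}\,U_n^{(k)}(\hat c_1,\dots,\hat c_{k-1},0).\tag{4.2}$$
For the model (2.1) we put $\hat\sigma^2=\hat c_2$ and $\hat\kappa=\hat c_4/(3\hat c_2^2)$, with $\hat\kappa=0$ if $\hat c_2=0$.

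The estimator $\hat c_1$ is the mean return, and
$$\hat c_2=\frac1n\sum_{s,t=1}^n(1+n^{-1/2})^{-|t-s|}(\Delta_s\widetilde X-\hat c_1)(\Delta_t\widetilde X-\hat c_1)$$
is a realized kernel with exponential weights.

To motivate the general case, suppose that all $\lambda_j$ were zero and that $\mathbf a$ were correct. The coefficients of $e^{-z\varepsilon_t}\sum_jU_t^{(j)}z^j$ up to order $k$ would then be martingales for every admissible noise, but their variances would grow too fast. Discounting controls this growth at the cost of a bias. Balancing the two at each order gives $\lambda_{j+1}=\lambda_j^2$.

**Theorem 4.1.** *Let $k\ge2$ and $L,\varrho>0$. Then*
$$\lim_{M\to\infty}\ \sup_{n\ge1}\ \sup_{(X,\varepsilon)}\ \mathbb P\big(|\hat c_k-c_k|>Mn^{-1/2^k}\big)=0,$$
*where the last supremum is over all Lévy processes with $\mathbb EX_1^{2k}\le L$ and all admissible noises with $\|\varepsilon_0\|_{2k-2}\le\varrho$.*

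The estimator requires no knowledge of $L$ or $\varrho$. The proof uses (N1) only through the bound $\sup_t\|\varepsilon_t\|_{2k-2}\le\varrho$, so it also covers nonstationary noise.

### 4.2 Optimality of the rates

We now show that a small admissible noise can conceal any smooth perturbation of size $cT^{-1/2^k}$ that preserves the first $k-1$ cumulants.

**Theorem 4.2.** *Let $k\ge2$, and let $X^0$ be a process (2.1) with finite moments of all orders and exponent $\psi_0$. Let $X^h$, $0<h\le h_0$, be Lévy processes with exponents*
$$\psi_h(u)=\psi_0(u)+hu^k\chi_h(u),\tag{4.3}$$
*where $\chi_h$ is smooth, and it and each of its derivatives are bounded on compact sets uniformly in $h$. Fix $p\in[1,\infty)$, $\varrho>0$ and $\alpha\in(0,1)$.*

*There is $c>0$ such that, for all large $T$ and $h=cT^{-1/2^k}$, the process $X^h$ has an admissible noise with $\|\varepsilon_0\|_p\le\varrho$ for which the laws of*
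$$\{X^h_t+\varepsilon_t-\varepsilon_0\}_{0\le t\le T}\qquad\text{and}\qquad\{X_t^0\}_{0\le t\le T}$$
*are within total variation distance $\alpha$.*

We say that $r_T$ is the *minimax rate* over a class if two things hold. First, some estimator has error $O_{\mathbb P}(r_T)$ uniformly over the class. Second, for some $c>0$ and all large $T$, every estimator has error at least $cr_T$, with probability at least $1/4$, under some member of the class.

**Corollary 4.3.** *Let $\varrho>0$ and $p<\infty$, and allow all admissible noises with $\|\varepsilon_0\|_p\le\varrho$.*

1. *If $k\ge2$, $p\ge2k-2$ and $L>0$, the minimax rate for $c_k$ over Lévy processes with $\mathbb EX_1^{2k}\le L$ is $T^{-1/2^k}$.*
2. *Let $p\ge6$, and let $(\sigma,\kappa)$ range over a nondegenerate compact rectangle in $(0,\infty)^2$. In the VG model, and also in the NIG model, the minimax rates for $\sigma^2$ and $\kappa$ are $T^{-1/4}$ and $T^{-1/16}$. Knowing $\sigma$ does not improve the rate for $\kappa$.*
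3. *Let $p\ge1$ and $x,\gamma>0$. Over the models (2.1) with given $\sigma,\kappa>0$, the jump intensity $\nu(\{|y|>x\})$ cannot be estimated uniformly at the rate $T^{-\gamma}$.*

**Proof.** The upper bounds follow from Theorem 4.1. For the lower bounds, take $\alpha=1/2$ in Theorem 4.2. Every test between the two laws then has an error probability of at least $1/4$. By the usual two-point argument, it suffices to give a family (4.3) along which the target changes by a nonzero multiple of $h$.

For part 1, let $X^0$ be VG with $\mathbb E(X_1^0)^{2k}<L$. Let $q$ be the residual of $y^k$ after projection on the polynomials of degree less than $k$ in $L^2([1,2],\nu)$. For small $h$, take $\psi_h(u)=\psi_0(u)+h\int_1^2(e^{iuy}-1)q(y)\nu(dy)$.

For part 2, replacing $\sigma^2$ by $\sigma^2+h$ in (2.2) gives (4.3) with $k=2$. Replacing $\kappa$ by $\kappa+h$ gives it with $k=4$.

For part 3, let $X^0$ be VG and let $\Pi$ be the Lévy measure of its subordinator. The target equals $\int f\,d\Pi$, where $f(s)=\mathbb P(\sigma|W(s)|>x)$. This function is analytic, bounded and nonconstant on $(0,\infty)$, so it is not a polynomial on $[1,2]$. Given $l\ge2$, let $q$ be its residual after projection on the polynomials of degree at most $l$ in $L^2([1,2],\Pi)$. Replacing $\Pi$ by $(1+hq\mathbf 1_{[1,2]})\Pi$ preserves $\sigma$ and $\kappa$, changes the target by $h\int_1^2q^2d\Pi$, and gives (4.3) with $k=2l+2$. Choose $l$ so that $2^{-k}<\gamma$. $\square$

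**Remark 4.4.** As usual in minimax bounds, the least favorable noise depends on $T$. Its memory grows with $T$, so there is no conflict with faster rates under mixing conditions. For $k-2\le p<2k-2$, the cumulant $c_k$ is identified and the lower bound (1.1) holds, but we do not determine the exact rate in that range.

## Appendix A: Proofs

The constants $C,c>0$ may change from line to line.

### A.1 Proof of Theorem 3.1

We first describe a way to build noises, which also serves for Theorem 4.2. It is a history-dependent form of the intertwining construction of Diaconis and Fill (1990).

Let $\mu$ and $\mu_0$ be the laws of $X_1$ and $Y_1$. Under a reference measure $\mathbb Q$, let the variables $\eta_t$ be i.i.d. with law $\mu_0$, and put $\mathcal H_t=\sigma(\eta_l:l\le t)$. Suppose that $\pi_t(x)$ are positive $\mathcal H_t$-measurable functions, integrable in $x$, such that
$$\mathbb E_{\mathbb Q}\big[\pi_{t+1}(x-\eta_{t+1})\,\big|\,\mathcal H_t\big]=(\pi_t*\mu)(x).\tag{A.1}$$
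Given $(\eta_l)_{l\le t}$ and a real variable $e_t$, perform the following steps, using fresh randomness independent of $X$.

1. Put $x^*=e_t+X_{t+1}-X_t$.
2. Draw $\eta_{t+1}$ from the law
$$\frac{\pi_{t+1}(x^*-y)|_{\eta_{t+1}=y}}{(\pi_t*\mu)(x^*)}\,\mu_0(dy),$$
which has total mass one by (A.1). Put $e_{t+1}=x^*-\eta_{t+1}$.
3. Draw a path $\mathbf y_{t+1}$ from the law of $\{Y_s\}_{0\le s\le1}$ given $Y_1=\eta_{t+1}$.

**Lemma A.1.** *Suppose that $((\eta_l)_{l\le t},e_t)$ has law $\pi_t(x)\,d\mathbb Q\,dx$ and is independent of $X_{t+1}-X_t$. Then $((\eta_l)_{l\le t+1},e_{t+1})$ has law $\pi_{t+1}(x)\,d\mathbb Q\,dx$. The same holds with both laws restricted to an event of $\mathcal H_t$ on which (A.1) is valid.*

**Proof.** The pair $((\eta_l)_{l\le t},x^*)$ has law $(\pi_t*\mu)(x^*)\,d\mathbb Q\,dx^*$. Multiply by the kernel in step 2 and substitute $x=x^*-y$. $\square$

We define the noise by
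$$X_{t+1+s}+\varepsilon_{t+1+s}:=X_t-e_t+\mathbf y_{t+1}(s),\qquad 0\le s<1.\tag{A.2}$$
Since $X_t-e_t+\eta_{t+1}=X_{t+1}-e_{t+1}$, the observed price is the concatenation of the paths $\mathbf y_t$. The right-hand side of (A.2) uses no increment of $X$ after time $t+1$, so (N2) holds.

**Proof that 1 implies 2.** We may assume that $\mu$ and $\mu_0$ have mean zero and variance one. Their moments agree up to order $m=\lfloor p\rfloor+2$. Fix $a\in(p+1,m)$.

*Step 1: a kernel.* Let $f$ be a Schwartz probability density with $f(0)>0$ and $\hat f$ supported in $[-1,1]$. Put $f_\rho(x)=f(x/\rho)/\rho$. For a large number $r$, define
$$g=(1-2^{1-a})\sum_{j\ge0}2^{j(1-a)}f_{2^jr},\qquad g_l=g*(\mu-\mu_0)*\mu^{*l}\quad(l\ge0).$$
Then $g$ is a probability density with $\int|x|^pg<\infty$. We claim that, with constants independent of $r$,
$$g(x)\ge cr^{-1}(1+|x|/r)^{-a},\qquad |g_l(x)|\le C(r+\sqrt l+|x|)^{-m-2}.\tag{A.3}$$
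For the first bound, keep one term for which $2^jr$ is comparable to a large fixed multiple of $r+|x|$.

For the second, it suffices to treat $f_\rho$ in place of $g$, for each $\rho\ge r$. Put $s=\rho+\sqrt l$ and
$$G(v)=s^{m+1}\hat f(\rho v/s)\,(\hat\mu-\hat\mu_0)(v/s)\,e^{l\psi_X(v/s)}.$$
On the support of $G$ we have $|\rho v/s|\le1$. For large $r$, this gives
$$|e^{l\psi_X(v/s)}|\le e^{-lv^2/(4s^2)}\le e^{1/4}e^{-v^2/8}.$$
On the same set, the derivatives of $l\psi_X(v/s)$ of orders $1$ to $m+2$ are $O(1+|v|)$. By the matching of moments, the derivatives of $s^{m+1}(\hat\mu-\hat\mu_0)(v/s)$ of orders $0$ to $m+2$ are $O((1+|v|)^{m+1})$. Hence $G$ and $G^{(m+2)}$ are bounded in $L^1$, uniformly in $\rho$ and $l$. Fourier inversion gives the bound $Cs^{-m-2}(1+|x|/s)^{-m-2}$, which proves (A.3).

*Step 2: a solution of (A.1).* Index the $\eta_t$ by $\mathbb Z$ and put $S_{s,t}=\eta_{s+1}+\dots+\eta_t$. With $\gamma=m/(2a)>1/2$, define
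$$R_l=Kr(1+l/r^2)^\gamma,\qquad E_s=\{|S_{s,s+l}|\le R_l\text{ for all }l\ge1\}.$$
Kolmogorov's inequality on the ranges $l\le2^jr^2$ gives $\mathbb Q(E_s^c)\le K^{-2}\sum_{j\ge0}2^{j-2\gamma(j-1)}$. Fix $K$, independently of $r$, so that this is at most $1/2$.

The martingale $N_{s,t}=\mathbb Q(E_s|\mathcal H_t)/\mathbb Q(E_s)$, $t\ge s$, starts at one and lies in $[0,2]$. It vanishes when $|S_{s,t}|>R_{t-s}$. Set
$$\pi_t(x)=g(x)+\sum_{l\ge1}N_{t-l,t}\,g_{l-1}(x+S_{t-l,t}).\tag{A.4}$$
The series converges uniformly by (A.3). By the martingale property, the left-hand side of (A.1) equals
$$(g*\mu_0)(x)+g_0(x)+\sum_{l\ge1}N_{t-l,t}\,g_l(x+S_{t-l,t}),$$
and this is $(\pi_t*\mu)(x)$.

*Step 3: positivity.* Put $y=1+|x|/r$. We have
$$r+\sqrt l+(|x|-R_l)_+\ge c(\sqrt l+ry^{a/m}).$$
If $R_l\le|x|/2$, this holds because $a<m$. Otherwise, the definition of $R_l$ gives $ry^{a/m}\le C(r+\sqrt l)$. By (A.3), the absolute values of the terms in the series (A.4) therefore sum to at most
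$$C\sum_{l\ge1}(\sqrt l+ry^{a/m})^{-m-2}\le Cr^{-m}y^{-a}\le Cr^{1-m}g(x).$$
For large $r$ we obtain $g/2\le\pi_t\le3g/2$. Each $g_l$ has integral zero, so $\pi_t$ is a probability density.

*Step 4: the noise.* Formula (A.4) commutes with time shifts. By Lemma A.1, the construction started from the law $\pi_0(x)\,d\mathbb Q\,dx$ is stationary under integer shifts, so it extends to all $t\in\mathbb Z$. The $\eta_t$ are i.i.d. with law $\mu_0$. Hence the concatenation of the paths $\mathbf y_t$ has the increments of $Y$.

Since $\mathbb E|e_t|^p\le\frac32\int|x|^pg$, the noise (A.2) has bounded $p$-th moments. Finally, move the time origin by an independent variable uniform on $[0,1)$. This yields (N1) and preserves the other properties. $\square$

That 2 implies 3 is immediate, on taking zero noise for $Y$.

**Proof that 3 implies 1.** By stationarity, the two-sided sequences of observed returns have a common law. We work under this law, with coordinates $\xi_t$, shift $\vartheta$, and $\mathcal G=\sigma(\xi_t:t\le0)$. The operator
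$$P_uF=\mathbb E[e^{iu\xi_1}F\circ\vartheta\,|\,\mathcal G]$$
is a contraction of $L^1(\mathcal G)$. It commutes with multiplication by bounded, shift-invariant, $\mathcal G$-measurable functions.

Let $F_u=\mathbb E[e^{-iu\varepsilon_0}|\mathcal G]$ in the model for $X$, and define $F_u'$ in the same way in the model for $Y$. In the first model, $\xi_1-\varepsilon_1=X_1-\varepsilon_0$, and similarly in the second. Conditions (N1) and (N2) thus give
$$P_uF_u=e^{\psi_X(u)}F_u,\qquad P_uF'_u=e^{\psi_Y(u)}F'_u.$$
Both $F_u$ and $F'_u$ have Taylor expansions in $L^1$ of order $\lfloor p\rfloor$ at $u=0$, with constant term one.

We prove the following statement by induction on $j=0,\dots,\lfloor p\rfloor$.

$(\ast_j)$ *There are an invariant event $B\in\mathcal G$ of positive probability and a polynomial $q(u)$ with bounded, invariant, $\mathcal G$-measurable coefficients, such that $R_u:=\mathbf 1_B(F_u-q(u)F'_u)$ satisfies $\|R_u\|_1=o(|u|^j)$.*

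For $j=0$, take the whole space and $q=1$. Now assume $(\ast_j)$. For every $n\ge1$,
$$P_u^nR_u-e^{n\psi_Y(u)}R_u=\big(e^{n\psi_X(u)}-e^{n\psi_Y(u)}\big)\mathbf 1_BF_u.\tag{A.5}$$
Since $\|\mathbf 1_BF_u\|_1\to\mathbb P(B)>0$, it follows that $\sup_n|e^{n\psi_X(u)}-e^{n\psi_Y(u)}|=o(|u|^j)$.

For $n\le u^{-2}$ we have $|e^{n\psi_Y(u)}|\ge e^{-c_2(Y)/2}$. So $n(\psi_X-\psi_Y)(u)$ lies within $o(|u|^j)$ of $2\pi i\mathbb Z$, uniformly in these $n$. It moves in steps of size $o(1)$ as $n$ increases, so the nearest point of $2\pi i\mathbb Z$ is always zero. Taking $n=\lfloor u^{-2}\rfloor$ gives
$$\psi_X(u)-\psi_Y(u)=o(|u|^{j+2}).\tag{A.6}$$

If $j+1\le p$, the Taylor expansions give $R_u=u^{j+1}D+o(|u|^{j+1})$ in $L^1$, for some $D\in L^1(\mathcal G)$. Divide (A.5) with $n=1$ by $u^{j+1}$ and use (A.6). This yields $P_0D=D$.

Thus $D\circ\vartheta^n$ is a martingale with identically distributed terms. It is uniformly integrable and converges in $L^1$. The norm $\|D\circ\vartheta^{n+1}-D\circ\vartheta^n\|_1$ does not depend on $n$, so it is zero, and $D$ is invariant. Choose $M$ such that $B'=B\cap\{|D|\le M\}$ has positive probability. Then $B'$ and $q(u)+u^{j+1}D\mathbf 1_{B'}$ satisfy $(\ast_{j+1})$.

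This completes the induction. Statement 1 follows from (A.6) with $j=\lfloor p\rfloor$. $\square$

### A.2 Proofs of Section 4

**Proof of Theorem 4.1.** Put $p=2k-2$. Constants depend only on $k$, $L$ and $\varrho$. We first show that, for deterministic $\mathbf a$,
$$|a_j-c_j|\le n^{-1/2^j}\ \ (1\le j\le k)\quad\Longrightarrow\quad\mathbb E|U_n^{(k)}(\mathbf a)|\le Cnh.\tag{A.7}$$

*Step 1: removing the noise.* Work with formal power series modulo $z^{k+1}$. Put
$$U_t(z)=\sum_jU_t^{(j)}z^j,\qquad V_t(z)=e^{-z\varepsilon_t}U_t(z)=\sum_jV_t^{(j)}z^j.$$
Then $U_t^{(0)}=V_t^{(0)}=1$, and (4.1) becomes
$$V_t(z)+e^{-z\varepsilon_t}\sum_j\lambda_jU_t^{(j)}z^j=e^{z\Delta_tX-a(z)}V_{t-1}(z).$$
Let $d_l=\mathbb EA_l(X_1;\mathbf a)$. Comparing the coefficients of $z^j$ gives
$$(1+\lambda_j)V_t^{(j)}=V_{t-1}^{(j)}+m_t^{(j)}+r_t^{(j)},\tag{A.8}$$
where
$$m_t^{(j)}=\sum_{l=1}^j\big(A_l(\Delta_tX;\mathbf a)-d_l\big)V_{t-1}^{(j-l)},$$
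$$r_t^{(j)}=\sum_{l=1}^jd_lV_{t-1}^{(j-l)}-\sum_{l=0}^{j-1}(\lambda_l-\lambda_j)U_t^{(l)}\frac{(-\varepsilon_t)^{j-l}}{(j-l)!}.$$
By (N2), the $m_t^{(j)}$ are martingale differences.

The number $d_l$ is the coefficient of $z^l$ in $\exp\sum_{j\le k}(c_j-a_j)z^j/j!$. For $l\ge1$, each of its monomials contains a factor $c_j-a_j$ with $j\le l$. Hence $|d_l|\le Cn^{-1/2^l}=Ch^{2^{k-l}}$.

*Step 2: moment bounds.* We claim that
$$\sup_{t\le n}\big(\|U_t^{(j)}\|_{p/j}+\|V_t^{(j)}\|_{p/j}\big)\le Ch^{1-2^j},\qquad 0\le j<k,\tag{A.9}$$
where $p/0=\infty$. The case $j=0$ is clear. Let $1\le j\le k$ and assume (A.9) for all smaller indices. We have
$$|d_l|\,h^{1-2^{j-l}}\le Ch\quad(1\le l\le j),\qquad|\lambda_l-\lambda_j|\,h^{1-2^l}\le h\quad(0\le l<j).$$
Hölder's inequality therefore gives $\|r_t^{(j)}\|_{p/j}\le Ch$. Put $q=p/j$ if $j<k$, and $q=2$ if $j=k$, so that $q\ge2$ in both cases. The independence of $\Delta_tX$ and $V_{t-1}$ gives $\|m_t^{(j)}\|_q\le Ch^{1-2^{j-1}}$.

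If $j<k$, the solution of (A.8) is
$$V_t^{(j)}=(1+\lambda_j)^{-t}V_0^{(j)}+\sum_{s=1}^t(1+\lambda_j)^{s-t-1}\big(m_s^{(j)}+r_s^{(j)}\big).$$
By the Burkholder and Minkowski inequalities,
$$\|V_t^{(j)}\|_{p/j}\le C\big(1+\lambda_j^{-1/2}h^{1-2^{j-1}}+\lambda_j^{-1}h\big)\le Ch^{1-2^j}.$$
The bound for $U_t^{(j)}$ follows from $U_t=e^{z\varepsilon_t}V_t$ and Hölder's inequality. This proves (A.9).

For $j=k$, recall that $\lambda_k=0$, $p/k\ge1$ and $h^{-2^{k-1}}=\sqrt n$. Summing (A.8) over $t$ gives
$$\mathbb E|V_n^{(k)}|\le C\big(1+\sqrt n\,h^{1-2^{k-1}}+nh\big)\le Cnh.$$
By (A.9), we also have $\mathbb E|U_n^{(k)}-V_n^{(k)}|\le Ch\sqrt n$. This proves (A.7).

*Step 3: plugging in the lower cumulants.* The variable $a_k$ enters $U_n^{(k)}$ only through the additive term $-na_k/k!$. Define
$$Q(y)=\frac{1}{nh}U_n^{(k)}\big(c_1+y_1n^{-1/2},\dots,c_{k-1}+y_{k-1}n^{-1/2^{k-1}},c_k\big).$$
Then $\hat c_k-c_k=k!\,h\,Q(\hat y)$, where $\hat y_j=n^{1/2^j}(\hat c_j-c_j)$.

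By (4.1), $Q$ is a random polynomial of degree at most $k$. Its coefficients are fixed linear combinations of its values on a finite grid in $[-1,1]^{k-1}$. By (A.7), they are bounded in $L^1$.

Clearly $\mathbb E|\hat y_1|\le C$, and by induction on $k$ the vector $\hat y$ is uniformly bounded in probability. The same is then true of $Q(\hat y)$. $\square$

For the lower bound, we need to keep a martingale with small steps inside a ball, on every path, by adding a drift of the order of the squared step. For a sequence of nonnegative random variables, write
$$[v]_s=\Big(\frac1n\sum_{t=0}^{n-1}\mathbb Ev_t^s\Big)^{1/s}.$$
For vectors, the same notation refers to their norms.

**Lemma A.2.** *For each $s\ge2$ there are constants $A,C$ with the following property. Let $\beta_t$ be real martingale differences with $|\beta_t|\le1$. Let $B_t$ be adapted vectors in a real separable Hilbert space, with $v_t:=\|B_t\|\le1/(A+1)$. Define $D_0=0$ and*
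$$D_{t+1}=(1-\gamma_t)D_t+\beta_{t+1}B_t,$$
*where $\gamma_t\ge0$ solves $\gamma_t(1-\|D_t\|^2+\gamma_t)=Av_t^2$. Then*
$$\|D_t\|<1,\qquad\gamma_t\le\sqrt A\,v_t,\qquad[\gamma]_s\le C\big([v]_{4s}^2+n^{-1}\big).$$

**Proof.** Put $d_t=1-\|D_t\|^2$ and $\bar d_t=d_t+\gamma_t$, and suppose that $d_t>0$. From $\gamma_t\bar d_t=Av_t^2$ we get $\gamma_t\le\sqrt Av_t\le\bar d_t$. In particular, $\gamma_t\le1/2$. Expanding $\|D_{t+1}\|^2$ and using $\gamma_td_t\le Av_t^2$, we find
$$d_{t+1}\ge\bar d_t(1-x),\qquad x:=\frac{(A+1)v_t^2+2\beta_{t+1}(1-\gamma_t)\langle D_t,B_t\rangle}{\bar d_t}.$$
Here $|x|\le3v_t/\bar d_t\le3/\sqrt A$, so $d_{t+1}>0$ if $A>9$.

Put $q=2s-2$. For large $A$ we have $(1-x)^{-q}\le1+qx+q(q+1)x^2$. By convexity,
$$\bar d_t^{\,-q}\le d_t^{-q}-q\gamma_t\bar d_t^{\,-q-1}=d_t^{-q}-qAv_t^2\bar d_t^{\,-2s}.$$
Writing $\mathbb E_t$ for the conditional expectation at time $t$, we obtain
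$$\mathbb E_td_{t+1}^{-q}-d_t^{-q}\le qv_t^2\bar d_t^{\,-2s}\big\{(A+1)\bar d_t+9(q+1)-A\big\}\le-v_t^2\bar d_t^{\,-2s}+Cv_t^2.$$
For the last inequality, note that the braces are at most $-1$ if $\bar d_t\le1/2$ and $A$ is large. Otherwise $\bar d_t\in[1/2,3/2]$, and all the terms are $O(v_t^2)$.

Put $\omega^2=[v]_{4s}^2+n^{-1}$. Summing over $t$ gives $[v\bar d^{\,-s}]_2\le C\omega$. Since $\gamma_t^s=A^s(v_t\bar d_t^{\,-s})v_t^{2s-1}$, Cauchy's inequality yields $[\gamma]_s^s\le C\omega^{2s}$. $\square$

**Proof of Theorem 4.2.** We may take $p$ to be an even integer. By (4.3), each cumulant of $X_1^h$ is bounded uniformly in $h$. After shortening the unit of time, we may therefore assume that
$$\|X_t^h\|_p\le\varrho/6\qquad(0\le t\le2,\ 0\le h\le h_0).$$
In this proof we set $n=\lceil3(T+1)/\alpha\rceil$. We apply the construction of Lemma A.1 with $X=X^h$ and $Y=X^0$. The constants $C$ do not depend on $T$ or on the constant $c$ in $h=cT^{-1/2^k}$.

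*Step 1: a space of perturbations.* Put $N=p+2$. Normalizing and rescaling the function
$$\Big(\frac{\sin x}{x}\Big)^N+\Big(\frac{\cos x}{x-\pi/2}\Big)^N,$$
we obtain a probability density $g$ with $\int|x|^pg\le(\varrho/6)^p$. It is bounded above and below by positive multiples of $(1+|x|)^{-N}$, and $\hat g$ is supported in some interval $[-u_0,u_0]$.

Let $\mathbb H$ be the real Hilbert space of functions $F$ in the Sobolev space $H^N(-2u_0,2u_0)$ with $F(-u)=\overline{F(u)}$. It satisfies $\|FG\|\le C\|F\|\|G\|$. For $F\in\mathbb H$, let $g_F$ be the real function with Fourier transform $\hat gF$.

Multiply $F$ by a smooth cutoff equal to one on $[-u_0,u_0]$, and integrate by parts $N$ times in the inversion formula. This writes $g_F$ as the convolution of $g$ with a function bounded by $C\|F\|(1+|x|)^{-N}$. Consequently,
$$|g_F(x)|\le C_0\|F\|\,g(x).\tag{A.10}$$

Next, put $\beta_t={\rm sgn}(\eta_t)$, which is centered under $\mathbb Q$, and define
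$$w(u)=e^{-\psi_0(u)}\mathbb E_{\mathbb Q}[\beta_1e^{iu\eta_1}]=ie^{-\psi_0(u)}\mathbb E\sin(u|X_1^0|).$$
For a standard normal variable $G$ and $v>0$,
$$\mathbb E\sin(v|G|)=\sqrt{2/\pi}\,e^{-v^2/2}\int_0^ve^{y^2/2}dy>0.$$
The law of $X_1^0$ is a scale mixture of centered normal laws. Hence the smooth function $w$ vanishes only at zero, and $w'(0)=i\mathbb E|X_1^0|\ne0$. By (4.3), we can write
$$e^{\psi_h-\psi_0}=1+hw^k\Theta,\qquad\Theta\in\mathbb H,\quad\|\Theta\|\le C.\tag{A.11}$$

*Step 2: a solution of (A.1).* We take $\pi_t=g_{F_t}$, where
$$F_t=1+\sum_{j=0}^{k-1}w^jD_t^{(j)},\qquad D_{t+1}^{(j)}=D_t^{(j)}+\beta_{t+1}B_t^{(j)}-B_t^{(j-1)},$$
with $D_0^{(j)}=0$ and $B_t^{(-1)}=0$. For any bounded adapted choice of the vectors $B_t^{(j)}\in\mathbb H$, the sum telescopes:
$$\mathbb E_{\mathbb Q}[e^{iu\eta_{t+1}}F_{t+1}|\mathcal H_t]=e^{\psi_0}\big(F_t+w^kB_t^{(k-1)}\big).\tag{A.12}$$

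Fix $r>0$ so small that $\max_j\|D_t^{(j)}\|\le2r$ implies $C_0\|F_t-1\|\le\alpha/3$. Let $J=n\wedge\min\{t:\|D_t^{(0)}\|>r\}$. At each time $t$, first set
$$B_t^{(k-1)}=h\Theta F_t\mathbf 1_{\{t<J\}}.$$
Then, successively for $j=k-1,\dots,1$, set
$$B_t^{(j-1)}=\gamma_t^{(j)}D_t^{(j)}.$$
Here $\gamma_t^{(j)}$ is given by Lemma A.2, applied to $D^{(j)}/r$ and $B^{(j)}/r$ with $s=2\cdot4^{j-1}$. All the $B_t^{(j)}$ vanish for $t\ge J$.

For large $T$, induction on $t$ shows that, on every path,
$$\|B_t^{(j)}\|\le Ch\quad(j\ge0),\qquad\|D_t^{(j)}\|<r\quad(j\ge1),\qquad\|D_t^{(0)}\|\le2r.$$
Indeed, the bounds on $D_t$ give $\|B_t^{(k-1)}\|\le Ch$, and the lemma gives $\|B_t^{(j-1)}\|\le C\|B_t^{(j)}\|$. For small $h$, the lemma then yields $\|D_{t+1}^{(j)}\|<r$ for $j\ge1$, while $\|D_{t+1}^{(0)}\|\le r+Ch\le2r$.

By (A.10), it follows that
$$(1-\alpha/3)\,g\le\pi_t\le(1+\alpha/3)\,g.\tag{A.13}$$
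By (A.11), (A.12) and Fourier inversion, (A.1) holds on $\{t<J\}$.

*Step 3: early stopping is unlikely.* Under $\mathbb Q$, Lemma A.2 gives
$$[B^{(j-1)}]_{2\cdot4^{j-1}}\le C\big([B^{(j)}]_{2\cdot4^j}^2+n^{-1}\big),\qquad1\le j<k.$$
For large $T$ we have $n^{-1}\le h^{2^{k-1}}$. Starting from $\|B_t^{(k-1)}\|\le Ch$ and applying the inequality $k-1$ times, we get $[B^{(0)}]_2\le Ch^{2^{k-1}}$. The process $D^{(0)}$ is a martingale that is constant after time $J$. Therefore
$$\mathbb Q(J<n)\le r^{-2}\mathbb E_{\mathbb Q}\|D_n^{(0)}\|^2\le Cnh^{2^k}\le Cc^{2^k}.$$
We choose $c$ so that the last expression is at most $\alpha/3$.

*Step 4: the noise.* Draw $e_0$ from $g$, independently of $X^h$, and run the construction of Lemma A.1 until time $J$. On $\{t\le J\}$, the law of $(\eta_1,\dots,\eta_t,e_t)$ is $\pi_t(x)\,d\mathbb Q\,dx$. Define the noise by (A.2) on $[1,J+1)$, and set it to zero on the rest of the block $[0,n+1)$. Since $\pi_t\le2g$, at every time in the block its $L^p$ norm is at most
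$$\sup_{0\le s\le2}\|X_s^h\|_p+2\Big(\int|x|^pg\Big)^{1/p}+2\sup_{0\le s\le1}\|X_s^0\|_p\le\varrho.$$

On $\{J=n\}$, the law of $(\eta_1,\dots,\eta_n)$ has density $\int\pi_n\ge1-\alpha/3$ with respect to $\mathbb Q$, by (A.13). On that event, the observed price on $[1,n+1)$ is the concatenation of $\mathbf y_1,\dots,\mathbf y_n$. When the $\eta_t$ have law $\mathbb Q$, this concatenation is a copy of $X^0$. The observed increments on $[1,n+1)$ are thus within total variation distance $\alpha/3+\mathbb Q(J<n)\le2\alpha/3$ of those of $X^0$.

Finally, repeat the construction with independent auxiliary randomness on every block $[l(n+1),(l+1)(n+1))$, $l\in\mathbb Z$. Move the time origin by an independent variable uniform on $[0,n+1)$. The resulting noise satisfies (N1), (N2) and $\|\varepsilon_0\|_p\le\varrho$. The observation window falls inside the part $[1,n+1)$ of a block, except with probability at most $(T+1)/(n+1)\le\alpha/3$. The total variation distance in the statement is therefore at most $\alpha$. $\square$
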